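# Quadratic sample complexity of robust mean and covariance estimation for elliptical longitudinal data with dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many subjects are needed to estimate the mean and covariance of $m$ repeated measurements when the errors are elliptical, dropouts are missing at random and some records are outliers. The dropout process is unrestricted, except that a fixed proportion of subjects is expected to finish. The radial law is unrestricted apart from moment bounds. For a fixed small error in relative operator norm and a fixed, sufficiently small, positive fraction of outliers, the minimax number of subjects has exact order $m^2$. Without outliers its order lies between $m^2/\log^3m$ and $m^2$. The lower bound holds even for a single variance, with the mean and radial law known and only the last visit liable to be missed. The upper bound is attained by an estimator that needs no dropout model, positivity condition or smoothness, although it is not computationally efficient.

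**Keywords:** Cholesky decomposition; elliptical distribution; longitudinal data; missing at random; robustness; sample complexity

## 1. Introduction

In a longitudinal study, the within-subject covariance describes how variability and association develop over time, and it is often estimated together with the mean. The Cholesky decomposition turns this task into a sequence of regressions of each response on its predecessors [14].

Dropouts complicate the task even when they are missing at random (MAR). Likelihood methods can ignore the dropout process, but they need the error distribution, as in the robust fits of Little [11]. Weighting methods [17] need a model for the dropout probabilities. With no structure on either part, estimation suffers from the curse of dimensionality described by Robins and Ritov [16].

Elliptical symmetry is the usual compromise in robust statistics. With complete data and a mild regularity condition, order $m$ subjects suffice to estimate an elliptical scatter matrix in operator norm, even with outliers [6]. Tyler's estimator and S-estimators have been extended to incomplete elliptical data, with consistency when values are missing completely at random [7,9]. Recent high-dimensional theory treats contaminated versions of that mechanism [5,12,18].

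Qin and Zhu [15] observed that elliptical symmetry keeps robust estimating equations for the Cholesky regressions unbiased under every MAR dropout process. They proposed to estimate the mean and covariance in this way, with no dropout model. Their theorem covers the regression and autoregressive coefficients. It does not cover the innovation variances, which they estimate from the median absolute deviation of the observed residuals. That step is generally inconsistent for non-normal errors. For example, if standardized innovations $(e_1,e_2)$ are bivariate $t_\nu$, the conditional scale of $e_2$ is proportional to $(\nu+e_1^2)^{1/2}$, so retaining subjects with small $|e_1|$ shrinks it.

In this paper, we ask how much data their goal requires, for any method. Under moment bounds and a lower bound on the overall completion rate, we obtain three results.

First, for fixed accuracy, order $m^2$ subjects suffice, and the tolerated fraction of outliers does not decrease with $m$. Elliptical symmetry therefore rules out an exponential curse of dimensionality.

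Second, order $m^2$ subjects are necessary when the fraction of outliers is fixed and positive, and order $m^2/\log^3m$ are necessary without outliers. This holds for the variance of the last visit alone, when no other visit can be missed. In the same design without outliers, a bounded number of subjects would suffice if nobody dropped out, and order $m$ would suffice for least squares if the errors were normal.

Third, we identify the cause. Below roughly $m^2$ subjects, an elliptical sample with MAR dropouts can imitate a normal sample in which dropout depends on the magnitude of the unobserved response.

To our knowledge, neither bound was previously available. Section 2 gives the model, Section 3 the estimator and Section 4 the results. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2. Models

There are $n$ independent subjects and $m\ge2$ visits. A subject's responses are

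$$Y=\mu+LU,\qquad U=\tau\Theta. \tag{1}$$

Here $\Theta$ is uniform on the sphere of radius $\sqrt m$, and $\tau>0$ is independent of $\Theta$ with $E\tau^2=1$. The matrix $L$ is lower triangular with positive diagonal $b_1,\dots,b_m$. The mean $\mu$ and covariance $\Sigma=LL^T$ are unrestricted.

Let $\mathcal A$ be the space of maps $f=(f_1,\dots,f_m)$ in which $f_j(y)$ is an affine function of $y_1,\dots,y_{j-1}$. Its dimension is $m(m+1)/2$. For a unique $f^0\in\mathcal A$, model (1) reads

$$Y_j=f^0_j(Y)+b_jU_j,\qquad j=1,\dots,m. \tag{2}$$

A record is $(T,Y_1,\dots,Y_T)$, where $T$ is the last visit attended. Dropout is MAR:

$$P(T\ge j\mid Y)=W_j(Y_1,\dots,Y_{j-1}),$$

for unknown measurable functions $1=W_1\ge\dots\ge W_m\ge W_{m+1}=0$.

At most $\epsilon n$ records, where $0\le\epsilon\le1/2$, are then replaced by arbitrary records. The replacement rule may be randomized and may depend on the whole sample. We write $\mathbb P_n$ for the average over the resulting records. The loss is

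$$\mathcal L=\|\Sigma^{-1/2}(\hat\mu-\mu)\|+\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\rm op}.$$

For fixed $K\ge2$ and $0<\kappa<1$, we assume:

**(C.1)** $E\tau^4\le K$ and $E\tau^{-1}\le K$.

**(C.2)** $P(T=m)\ge\kappa$.

For suitable $K$, Condition (C.1) covers normal laws, $t$ laws with more than four degrees of freedom, and laws without a density. Condition (C.2) allows some histories to end in dropout with certainty. Unless stated otherwise, $c,C,C_1,\dots$ are positive constants depending only on $K$ and $\kappa$. They never depend on $m$.

## 3. Proposed method

Fix a small $\eta>0$, put $h=\eta^{1/48}$, and let $C_1$ be a sufficiently large constant.

**Step 1 (pilot).** Choose $\tilde\mu$ and a positive definite $\tilde\Sigma$ such that, for all real $s$ and all $v$ with $v^T\tilde\Sigma v=1$,

$$\mathbb P_n\{T=m,\ |v^T(Y-\tilde\mu)|>C_1\}\le\frac\kappa4,\qquad \mathbb P_n\{T=m,\ |v^TY-s|\le C_1^{-1}\}\le\frac\kappa4. \tag{3}$$

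If there is no such pair, return $(0,I)$. Let $\tilde b_j$ be the $j$th diagonal entry of the Cholesky factor of $\tilde\Sigma$, rounded to an integer power of 2. For $g\in\mathcal A$, put $\|g\|_\sim^2=\sum_j\tilde E g_j^2/\tilde b_j^2$, where $\tilde E$ is expectation under $N(\tilde\mu,\tilde\Sigma)$.

**Step 2 (regressions).** Let $\psi$ be the Huber function that clips at $\pm\eta^{-1/2}$. Let $\bar f$ minimize over $f\in\mathcal A$, to within $\eta$, the criterion

$$\sup_{\|g\|_\sim\le1}\mathbb P_n\,\psi\Big(\sum_{j\le T}g_j(Y)\{Y_j-f_j(Y)\}/\tilde b_j^2\Big). \tag{4}$$

Draw $\hat f$ uniformly from the ball $\{f:\|f-\bar f\|_\sim\le\eta^{1/2}\}$.

**Step 3 (innovation variances).** Form the residuals $X_j=\{Y_j-\hat f_j(Y)\}/\tilde b_j$ for $j\le T$. In each complete record, add $h\xi$ to $X_m$, where $\xi$ is an independent standard normal variable.

Let $\mathcal Q$ be the family of laws of

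$$(\sigma_1U_1,\dots,\sigma_{m-1}U_{m-1},\ \sigma_mU_m+h\xi),$$

where $U$ is as in (1) and satisfies (C.1), and $1/D\le\sigma_j\le D$ with $D=2C_1^2$. Fix in advance a smallest $h^2$-net $\mathcal N\subset\mathcal Q$ for the $L^1$ distance, with a scale vector $\sigma$ attached to each member.

For $P,Q\in\mathcal N$, let $p_j,q_j$ be the densities of the first $j$ coordinates, and set

$$\phi_{P,Q}=\frac{q_T-p_T}{q_T+p_T}(X_1,\dots,X_T),\qquad 0/0=0.$$

Choose $\hat P\in\mathcal N$ to minimize $\max_{Q\in\mathcal N}\mathbb P_n\phi_{P,Q}$ over $P$. If $\hat\sigma$ is its scale vector, put $\hat b_j=\tilde b_j\hat\sigma_j$.

**Step 4.** Let $\hat\mu$ and $\hat\Sigma$ be the mean and covariance determined by (2), with $(\hat f,\hat b)$ in place of $(f^0,b)$.

**Remark 1.** Step 2 rests on the conditional symmetry used in [15]. Clipping once per subject, rather than once per visit, stops the effect of outliers from accumulating over visits. Step 3 follows the Le Cam–Birgé method of estimation by tests [2], with a bounded function of the likelihood ratio as in [1]. The dropout probabilities cancel from that ratio. The added noise removes the need for a smooth radial law, and it preserves MAR because no dropout decision follows the last visit.

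## 4. Theoretical properties

**Theorem 1.** *Suppose that (C.1) and (C.2) hold, and that $\eta\le c$, $\epsilon\le\eta$ and $n\ge m^2/\eta^2$. With probability at least $1-e^{-n\eta^2}$, the proposed estimator satisfies*

$$\mathcal L\le C\eta^{a},$$

*where $a>0$ is an absolute constant.*

The proof gives $a=1/576$, which we have not tried to optimize. The next theorem concerns the dependence on $m$. Let $\varphi_b$ be the $N(0,b^2)$ density, write $\varphi=\varphi_1$, and put

$$\ell=\log\min(m,1/\epsilon),\qquad 1/0=\infty.$$

**Theorem 2.** *(i) Let $b>1$ satisfy $\int\min(\varphi,\varphi_b)>\kappa$. There is $c=c(\kappa,b)>0$ such that the following holds whenever $1\le n\le cm^2/\ell^3$. For every estimator, there are a model satisfying (C.1) and (C.2) and a replacement rule under which*

$$P\{\hat\Sigma_{mm}/\Sigma_{mm}\notin(1/b,\,b)\}\ge0.45.$$

*(ii) If the models must also satisfy $P(T=m\mid Y)\ge\kappa$ everywhere, the same conclusion holds with $c=c(\kappa)$ and $b=1+c/\ell$.*

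*In both parts it suffices to use models with $\mu=0$, $T\ge m-1$, a smooth positive density, and covariance eigenvalues in $[1/2,2b^2]$. For given $m$ and $\epsilon$, these models share one radial law, which may be revealed to the statistician.*

For example, with at most 25% expected dropouts, part (i) applies to two variances whose ratio is $b^2=2.8$.

Let $n^*(m,\delta,\epsilon)$ be the least $n$ for which some estimator achieves $\mathcal L\le\delta$ with probability at least $2/3$, under all models satisfying (C.1) and (C.2) and all replacement rules. Since $\mathcal L\ge|\hat\Sigma_{mm}/\Sigma_{mm}-1|$, the two theorems give our main conclusion.

**Corollary 1.** *For every sufficiently small $\delta>0$, there are $\epsilon_0,C_\delta>0$, depending only on $(\delta,K,\kappa)$, such that for all $m\ge2$ and $0\le\epsilon\le\epsilon_0$,*

$$\frac{c\,m^2}{\log^3\min(m,1/\epsilon)}\ \le\ n^*(m,\delta,\epsilon)\ \le\ C_\delta\,m^2 .$$

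*In particular, $n^*\asymp m^2$ for each fixed $\epsilon\in(0,\epsilon_0]$.*

**Remark 2.** The quadratic order persists under strict positivity. For fixed small $\epsilon>0$, Theorem 1 and Theorem 2(ii) give order $m^2$ for every accuracy between $C\epsilon^a$ and $c/\log(1/\epsilon)$.

Theorem 2 follows from a more general statement. Put $d=m-1$ and write $Y=(x,z)$ with $x\in\mathbb R^d$ always observed. For positive definite $\Omega$, let $t=x^T\Omega x$. Let $\gamma\ge0$ and $0\le\lambda\le1$ be measurable functions of period $H$, where $\gamma$ has average one, and define

$$\Lambda(u)=\frac1H\int_0^H\lambda(t)\gamma(t+u)\,dt. \tag{5}$$

Consider two models.

- **Model E (elliptical, MAR).** The density of $Y$ is proportional to $e^{-(t+z^2)/2}\gamma(t+z^2)$, and $z$ is observed with probability $\lambda(t)$.
- **Model G (normal, nonignorable).** The density of $Y$ is proportional to $e^{-(t+z^2)/2}$, and $z$ is observed with probability $\Lambda(z^2)$.

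**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. If $1\le H\le cm^{1/3}$ and $n\le d^2/H^3$, there is a prior on $\{\Omega:\|\Omega-I\|_{\rm op}\le1/4\}$, not depending on $\gamma$ or $\lambda$, under which the marginal laws of $n$ records from Model E and from Model G can be coupled so that the expected number of differing records is at most $Cne^{-cH}$.*

**Remark 3.** If $\gamma$ is concentrated near the multiples of $H$, then $z^2\approx-t$ modulo $H$. A dropout rule based on the past can then act on the magnitude of the next response. The statistician cannot see this without knowing $t$ modulo $H$, and $t$ involves order $m^2$ unknown coefficients.

Hiding a dependence between the outcome law and the observation probability is the idea of Robins and Ritov [16], who use nonparametric families. Here it is done inside a parametric family of response laws. Periodically modulated normal densities also appear in computational lower bounds [4]. Theorem 3 differs from the fact that nonignorable models have MAR counterparts [13], because Model E is elliptical and has essentially the same covariance as Model G.

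## 5. Discussions and future work

Under (C.1) and (C.2), robust estimation of the mean and covariance without a dropout model is possible, and its worst-case cost is quadratic in the number of visits.

Several questions remain. Without outliers, our bounds differ by a factor $\log^3m$. We have not found the best dependence on the accuracy, or a polynomial-time estimator. The upper bound treats visit-specific means without covariates, whereas the lower bound holds with a known mean and so also applies to the regression model of [15]. Finally, the lower bound uses an oscillating radial density. It makes no claim about smaller families such as scale mixtures of normals.

## Appendix A. Proof of Theorem 1

We take $\eta$ sufficiently small throughout. For symmetric $B$, the fourth moments of the sphere give

$$E\,\Theta^TB\Theta=\operatorname{tr}B,\qquad \operatorname{var}(\Theta^TB\Theta)\le2\|B\|_F^2. \tag{A1}$$

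The density of $\Theta_1$ is uniformly bounded for $m\ge3$ and is an arcsine density for $m=2$. With (C.1), this gives

$$\sup_sP(|\Theta_1-s|\le u)+\sup_sP(|U_1-s|\le u)\le Cu^{1/2}. \tag{A2}$$

For $g=\alpha+v^TU$ and any event $A$ of probability at least $\kappa$,

$$Eg^4\le C(Eg^2)^2,\qquad E(g^21_A)\ge cEg^2. \tag{A3}$$

The first inequality follows from (C.1). For the second, (A2) gives $E(g^21_A)\ge c\|v\|^2$, and also $\kappa\alpha^2\le2E(g^21_A)+2\|v\|^2$.

### A.1. Continuity

**Lemma 1.** *Let $\alpha\in\mathbb R^m$, and let $B$ be lower triangular, possibly depending on $\tau$. Suppose that*
$$\|\alpha\|+\|B\|_F+\sum_j|B_{jj}|\le u\le1.$$
*After $h\xi$ is added to their last coordinates, where $0<h\le1$, the laws of $U$ and $\alpha+(I+B)U$ are within $Cu^{1/8}/h$ in $L^1$.*

*Proof.* First let $\tau=1$. We prove the bound $C(u^{1/8}+u^{1/2}/h)$ for all $u,h>0$. It is trivial unless $u$ is small.

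The vector $x=(\Theta_1,\dots,\Theta_{m-1})$ has density proportional to $\zeta^{-1/2}$ on $\{\zeta>0\}$, where $\zeta=m-\|x\|^2=\Theta_m^2$. Let $x'$ be the preimage of $x$ under the first $m-1$ coordinates of the affine map, and put $\zeta'=m-\|x'\|^2$. The triangular matrix $(I+B)^{-1}-I$ satisfies the same bounds as $B$, up to a factor 2. Hence (A1) gives $E(\zeta-\zeta')^2\le Cu^2$. Together with (A2), this shows that the event

$$\{\zeta\ge u^{1/2},\ |\zeta-\zeta'|\le u^{3/4}\}$$

has probability at least $1-Cu^{1/8}$. On this event the ratio of the two densities at $x$ is

$$(\zeta/\zeta')^{1/2}\prod_{j<m}(1+B_{jj})^{-1}=1+O(u^{1/4}).$$

The two marginal laws are therefore within $Cu^{1/8}$.

Given $x$, the last coordinate is an equal mixture of two normal laws with variance $h^2$. The centres are $\pm\sqrt\zeta$ under the first law and $\alpha_m+\sum_{j<m}B_{mj}x_j'\pm(1+B_{mm})\sqrt{\zeta'}$ under the second. Their expected displacement on the event is at most $Cu^{1/2}$, which contributes $Cu^{1/2}/h$.

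For general $\tau$, condition on $\tau$, replace $u$ by $u(1+1/\tau)$ and $h$ by $h/\tau$, and integrate using (C.1). ∎

Lemma 1 bounds the size of $\mathcal N$. Take $u=c\eta^{1/2}$ and clip $\tau$ to $[u,1/u]$, which alters it with probability at most $Cu$. Round $\log\tau$ and each $\log\sigma_j$ to multiples of $u/m$. Then $\tau$ has $M\le Cm\log(1/u)/u$ possible values, and their probability vectors have an $\ell^1$ $u$-net of size at most $(3/u)^M$. The total error is at most $Cu^{1/8}/h\le h^2/2$. Moving the centres into $\mathcal Q$ at most doubles the radius. Thus

$$\log|\mathcal N|\le m\log(Cm/u)+M\log(3/u)\le Cm^2/\eta. \tag{A4}$$

### A.2. Identification, uniformly in the dimension

For a law $P$ on $\mathbb R^m$ and a dropout process $W$, let $P^W$ be the law of a record. Its density on $\{T=j\}$ is $(W_j-W_{j+1})p_j$.

**Lemma 2.** *Let $P,Q\in\mathcal Q$ have scale vectors $\sigma,\sigma'$. Suppose that $P^W(T=m)\ge\kappa/2$ and $\|P^W-Q^W\|_1\le C_2h$. For sufficiently small $h$,*

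$$\max_j|\sigma_j/\sigma_j'-1|\le Ch^{1/12}.$$

*Proof.* Put $r_j=\sigma_j^2/\sigma_j'^2\in[D^{-4},D^4]$, and divide coordinate $j$ by $\sigma_j$. Apart from the added noise, $X_j=U_j$ under $P$ and $X_j=U_j'/\sqrt{r_j}$ under $Q$, where $U$ and $U'$ are spherical.

Fix $j\ge2$. Write $k=j-1$ and $x=(X_1,\dots,X_k)$, and let $Z$ be coordinate $j$ without added noise. The function

$$\rho(x)=\frac{r_j\|x\|^2}{\sum_{i\le k}r_ix_i^2}$$

is constant on each ray from the origin. We first show that it is close to one for most subjects who attend visit $j$.

*(a) A convex transform.* For $u\ge0$, define

$$A_P(x,u)=p_k(x)\,E_P\{|Z|(Z^2-u)_+\mid x\},$$

and define $A_Q$ likewise. Let $R=\|(U_1,\dots,U_j)\|$. Under $P$ and given $R$, the density of $x$ is $c_jR^{2-j}(R^2-\|x\|^2)^{-1/2}$ on $\{\|x\|<R\}$, for a normalizing constant $c_j$, and $Z^2=R^2-\|x\|^2$. Therefore

$$A_P(x,u)=V(\|x\|^2+u),\qquad V(t)=c_jE\{R^{2-j}(R^2-t)_+\}.$$

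The function $V$ is finite and convex on $(0,\infty)$, and its right derivative satisfies

$$-V'(\|x\|^2)=p_k(x)E_P(|Z|\mid x).$$

The same calculation under $Q$ shows that $A_Q(x,u)$ is a function of $\sum_{i\le k}r_ix_i^2+r_ju$. On a fixed ray, it is thus a function of $\|x\|^2+\rho u$.

Put $\operatorname{err}(x)=\sup_{u\ge0}|A_P(x,u)-A_Q(x,u)|$. Then

$$\int W_j(x)\operatorname{err}(x)\,dx\le Ch^{1/4}. \tag{A5}$$

Indeed, $\iint W_j|p_j-q_j|\le\|P^W-Q^W\|_1$. Hölder's inequality and the fourth moment bound give $\iint W_j|z|^3|p_j-q_j|\le Ch^{1/4}$. When $j=m$, removing the noise costs a further $Ch$, because the derivative of $z\mapsto|z|(z^2-u)_+$ is bounded in absolute value by $3z^2$, uniformly in $u$.

*(b) Comparison along a ray.* For $0\le s\le1$, put $x_s=e^{-s/k}x$ and

$$\Delta=\|x\|^2-\|x_s\|^2\ge s\|x\|^2/(2k).$$

By (a), $A_Q(x,0)=A_Q(x_s,\Delta/\rho)$. Hence

$$|V(\|x\|^2-\Delta+\Delta/\rho)-V(\|x\|^2)|\le\operatorname{err}(x)+\operatorname{err}(x_s).$$

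By convexity, the left side is at least $\Delta(1-1/\rho)_+\,p_k(x)E_P(|Z|\mid x)$.

Multiply by $W_j(x)W_j(x_s)$ and integrate over $x$ and $s$. The map $x\mapsto x_s$ has Jacobian $e^{-s}$, so (A5) controls both error terms. With $\bar W(x)=\int_0^1W_j(x_s)\,ds$, we have $\int_0^1sW_j(x_s)\,ds\ge\bar W(x)^2/2$. It follows that

$$E_P\Big\{W_j(x)\,\bar W(x)^2\,\frac{\|x\|^2}k\,|Z|\,(1-1/\rho)_+\Big\}\le Ch^{1/4}. \tag{A6}$$

*(c) Removing the weights.* Let $0<\beta<1$. Parametrize a ray by $y=k\log\|x\|$, so that $\bar W$ is the integral of $W_j$ over $[y-1,y]$. The function $W_j1\{\bar W\le\beta\}$ has integral at most $\beta$ over every closed unit interval. To see this, consider the largest point of the interval at which $\bar W\le\beta$, if there is one.

Given $R$ and the ray, $\|x\|^2/R^2$ has the Beta$(k/2,1/2)$ law. Thus $v=k\log R-y>0$ has density

$$\frac{2e^{-v}(1-e^{-2v/k})^{-1/2}}{k\,\mathrm B(k/2,1/2)}\le Ce^{-v}(1+v^{-1/2}).$$

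Summing over unit intervals gives $E_P[W_j1\{\bar W\le\beta\}]\le C\beta^{1/2}$.

By (A2), $P(|Z|\le\beta)\le C\beta^{1/2}$. If $\|x\|^2/k\le\beta$, at least half the squared coordinates are at most $2\beta$, so this event has probability at most $C\beta^{1/4}$. Choose $\beta$ to be a small constant. Markov's inequality and (A6) then give

$$P^W(T\ge j,\ \rho>1+Ch^{1/4})\le\kappa/16.$$

Interchanging $P$ and $Q$ replaces $\rho$ by $1/\rho$ and gives the corresponding bound under $Q^W$. That bound transfers to $P^W$ at a cost of $C_2h$. Since $P^W(T\ge j)\ge\kappa/2$, we obtain, with $\vartheta=Ch^{1/4}$,

$$P\left(\left|r_j-\frac{\sum_{i<j}r_iU_i^2}{\sum_{i<j}U_i^2}\right|\le\vartheta\right)\ge\frac\kappa4\qquad\text{for every }j\ge2. \tag{A7}$$

*(d) Preventing accumulation over visits.* Put $\bar r_k=k^{-1}\sum_{i\le k}r_i$. The ratio in (A7) lies in the convex hull of $r_1,\dots,r_{j-1}$. By (A1) in dimension $j-1$, it has mean $\bar r_{j-1}$ and variance at most $C/j$. Induction and Chebyshev's inequality give, respectively,

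$$|r_j-r_1|\le j\vartheta,\qquad |r_j-\bar r_{j-1}|\le\vartheta+Cj^{-1/2}. \tag{A8}$$

For $J\le k<m$, consider

$$S=J^{-1}\sum_{i\le J}r_iX_i^2-k^{-1}\sum_{i\le k}r_iX_i^2.$$

By (A1) and (C.1),

$$E_QS^2\le C/J,\qquad E_P\{S-\tau^2(\bar r_J-\bar r_k)\}^2\le C/J.$$

The statistic $S$ is observed when $T=m$, so for a sufficiently large $C$,

$$P(|S|\le CJ^{-1/2})\ge\kappa/2-Q(|S|>CJ^{-1/2})-C_2h\ge\kappa/4.$$

Also $P(\tau\le\beta)\le K\beta$. Combining these bounds gives $|\bar r_J-\bar r_k|\le CJ^{-1/2}$.

With (A8), this shows that $\max_j|r_j-r_1|\le C(J\vartheta+J^{-1/2})$ for every integer $J\ge1$. Taking $J=\lceil\vartheta^{-2/3}\rceil$ gives the bound $Ch^{1/12}$.

Finally, $X_1$ is always observed. By the Cauchy–Schwarz inequality,
$$|1-1/r_1|=|E_PX_1^2-E_QX_1^2|\le Ch^{1/2}.\qquad∎$$

### A.3. Analysis of the estimator

We use two standard facts. Sets defined by a bounded number of polynomial inequalities of bounded degree in $v$ parameters have VC dimension at most $Cv$ [10]. Over a class of VC dimension $v$, empirical probabilities from an independent sample deviate uniformly by at most $C\sqrt{(v+s)/n}$, with probability at least $1-e^{-s}$ [8].

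Replacement changes an empirical probability by at most $\epsilon$. Hence, for a class of VC dimension at most $Cm^2$, the uniform error of $\mathbb P_n$ is at most $C\eta$, except with probability $e^{-2n\eta^2}$.

*Step 1.* Apply this bound to the sets in (3) and to $\{T=m\}$. By Chebyshev's inequality and (A2), the true pair $(\mu,\Sigma)$ satisfies (3), and $\mathbb P_n(T=m)>\kappa/2$.

For either the true pair or the selected pair, the complete records in each slab of half-width $C_1$ have mass greater than $\kappa/4$. Such a slab must be wider than the parallel slabs of half-width $C_1^{-1}$ of the other pair. The wide slabs of the two pairs must also intersect. Therefore

$$C_1^{-4}\Sigma\preceq\tilde\Sigma\preceq C_1^4\Sigma,\qquad\|\Sigma^{-1/2}(\tilde\mu-\mu)\|\le C.$$

Since $b_j^2$ is the least variance of $Y_j$ minus a linear function of its predecessors, $\sigma_j^0:=b_j/\tilde b_j$ lies in $[1/D,D]$. Moreover, $\|\cdot\|_\sim$ is equivalent, up to constants, to the norm defined by $\|g\|_0^2=\sum_jEg_j(Y)^2/b_j^2$.

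*Step 2.* The argument of $\psi$ in (4) is a quadratic polynomial in the coefficients of $f_j$ and $g_j/\tilde b_j^2$. Its level sets have VC dimension at most $Cm^2$. Integrating over the levels, all averages in (4) are within $C\eta^{1/2}$ of their expectations, uniformly in $f$, $g$ and $\tilde b$. These quantities are held fixed in the expectations below.

At $f=f^0$ the argument is

$$\Xi_g=\sum_j1\{T\ge j\}\,g_jb_jU_j/\tilde b_j^2.$$

By MAR and the conditional symmetry of $U_j$, the summands are centred and orthogonal. Thus (A3) gives $E\Xi_g^2\le C$, and so $|E\psi(\Xi_g)|\le C\eta^{1/2}$. The criterion at $f^0$ is therefore at most $C\eta^{1/2}$.

For $f\ne f^0$, put $s=\|f^0-f\|_\sim$ and $g=(f^0-f)/s$. The argument becomes $\Xi_g+sG$, where $G=\sum_{j\le T}g_j^2/\tilde b_j^2\ge0$. By (A3), (C.2) and Minkowski's inequality, $EG\ge c$ and $EG^2\le C$. The Paley–Zygmund inequality gives $P(G\ge c)\ge c$. Since $P(|\Xi_g|>\eta^{-1/2}/2)\le C\eta$ and $\psi$ is monotone,

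$$E\psi(\Xi_g+sG)\ge c\min(s,1)-C\eta^{1/2}.$$

Consequently $\|\bar f-f^0\|_\sim\le C\eta^{1/2}$, and

$$\|\hat f-f^0\|_0\le C\eta^{1/2}. \tag{A9}$$

*Step 3.* Let $\nu$ be the uniform law on the deterministic ball in (A9). Fix $f$ in this ball, and fix one of the at most $C^m$ possible values of $\tilde b$. We can write

$$\{f_j^0(Y)-f_j(Y)\}/b_j=(\alpha+BU)_j, \tag{A10}$$

where $B$ is strictly lower triangular and $\|\alpha\|^2+\|B\|_F^2\le C\eta$. By Lemma 1, the law of the full residual vector formed with $f$, including its added noise, is within $C\eta^{1/16}/h=Ch^2$ of the law $P_0\in\mathcal Q$ with scale vector $\sigma^0$ and the true radial law.

The map from responses to residuals is triangular and invertible. Dropout is therefore MAR in the residual coordinates, and we again call the process $W$.

Apply Hoeffding's inequality to the clean records, with a union bound over $\tilde b$ and over $\mathcal N^2$. By (A4) and $n\eta\ge m^2/\eta$, all the test averages are within $C\eta^{1/2}$ of their expectations, except with probability $e^{-C_3n\eta}$. Here $C_3$ can be made as large as needed by increasing $C$.

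On the events used in Steps 1 and 2, the conditional density of $\hat f$ with respect to $\nu$, given all records and added noise, is at most $C^{m^2}$. This is a ratio of volumes of balls in equivalent norms. By Fubini's theorem, the deviation bound also holds at $f=\hat f$, except with probability $C^{m^2}e^{-C_3n\eta}\le e^{-2n\eta^2}$. Replacement changes each test average by at most $2\epsilon$.

If $\bar p,\bar q$ are the densities of $P^W,Q^W$, then $\phi_{P,Q}=(\bar q-\bar p)/(\bar q+\bar p)$ wherever $\bar p+\bar q>0$. Hence

$$E_{P^W}\phi_{P,Q}=-\frac12\int\frac{(\bar p-\bar q)^2}{\bar p+\bar q}\le-\frac14\|P^W-Q^W\|_1^2.$$

Choose $P_*\in\mathcal N$ within $h^2$ of $P_0$. Applying $W$ does not increase $L^1$ distances, so for every $Q\in\mathcal N$,

$$\mathbb P_n\phi_{P_*,Q}\le Ch^2-\tfrac14\|P_*^W-Q^W\|_1^2.$$

By the definition of $\hat P$, it follows that $-\mathbb P_n\phi_{P_*,\hat P}=\mathbb P_n\phi_{\hat P,P_*}\le Ch^2$. Taking $Q=\hat P$ above gives $\|P_0^W-\hat P^W\|_1\le Ch$. Also $P_0^W(T=m)\ge\kappa-Ch^2$. Lemma 2 now yields

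$$\max_j|\hat b_j/b_j-1|\le Ch^{1/12}=C\eta^{1/576}.$$

*Step 4.* Take $\alpha$ and $B$ from (A10) with $f=\hat f$. Solving the fitted recursion gives

$$L^{-1}(\hat\mu-\mu)=-(I+B)^{-1}\alpha,\qquad L^{-1}\hat\Sigma L^{-T}=(I+B)^{-1}\operatorname{diag}(\hat b_j^2/b_j^2)(I+B)^{-T}.$$

Since $\Sigma^{-1/2}L$ is orthogonal, $\mathcal L\le C\eta^{1/576}$. The total failure probability is at most $3e^{-2n\eta^2}\le e^{-n\eta^2}$. ∎

## Appendix B. Proofs of the lower bounds

If $g\ge0$ has period $H$ and average $\bar g$, then for $k\ge d$,

$$|Eg(\chi_k^2)-\bar g|\le C\bar gH/\sqrt d. \tag{B1}$$

This follows by integration by parts. A primitive of $g-\bar g$ is bounded by $H\bar g$, and the $\chi^2_k$ density has total variation at most $C/\sqrt d$ for the large $d$ considered below.

### B.1. Proof of Theorem 3

All constants in this proof are absolute. Put $n_0=d^2/H^3\ge n$. By choosing $c$ small in the hypothesis, we may assume that $d$ and $n_0/d$ exceed any given constant.

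*(a) The prior.* Write $\Omega=I+\Delta$. On the convex set of symmetric matrices with $\operatorname{tr}\Delta=0$ and $\|\Delta\|_{\rm op}\le1/4$, use the density proportional to

$$\exp(-n_0\|\Delta\|_F^2)\det(I+\Delta)^{-n/2}.$$

Its mean is zero, by invariance under orthogonal conjugation and the trace constraint. The Hessian of its negative logarithm is at least $2n_0-(n/2)(4/3)^2\ge n_0$. Under such a strongly log-concave law, centred 1-Lipschitz functions are sub-Gaussian with variance proxy $1/n_0$ [3]. Applying this to $v^T\Delta v$ over a $1/4$-net of the unit sphere gives

$$P(\|\Delta\|_{\rm op}\ge1/8)\le2\cdot9^de^{-cn_0}\le Ce^{-cH}. \tag{B2}$$

*(b) Changing one record at a time.* Write a record as $(x,o)$, where $o=z$ if the last response is observed and $o=*$ otherwise. Integration in $o$ uses Lebesgue measure plus a unit mass at $*$. Define

$$\Gamma(t)=\int\gamma(t+z^2)\varphi(z)\,dz,$$
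$$F(t,z)=\lambda(t)\gamma(t+z^2)\varphi(z),\qquad F(t,*)=\{1-\lambda(t)\}\Gamma(t).$$

Then $\int F(t,o)\,do=\Gamma(t)$. Let $\bar F(o)$ be the average of $F(t,o)$ over a period. Relative to the product of $N(0,\Omega^{-1})$ and $do$, a record has density $F(t,o)/Z_0$ in Model E and $\bar F(o)$ in Model G. The constant $Z_0=E\Gamma(\chi_d^2)$ does not depend on $\Omega$.

Let $\mathbb H_i$ be the marginal law of the sample when $\Omega$ follows the prior, the first $i$ records follow Model E, and the others follow Model G. It suffices to prove that

$$\|\mathbb H_i-\mathbb H_{i-1}\|_1\le Ce^{-cH}. \tag{B3}$$

Indeed, the records other than $i$ have the same joint law under both measures. The measures can therefore be coupled so that only record $i$ may differ, and it differs with probability at most $Ce^{-cH}$. Gluing these $n$ couplings proves the theorem.

Work in the experiment that generates $\mathbb H_{i-1}$. Let $\mathcal D$ consist of all the data except $o_i$, and put $t_k=x_k^T\Omega x_k$.

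*(c) Given $\mathcal D$, the value of $t_i$ modulo $H$ is nearly uniform.* The determinant in the prior cancels those in the likelihood. On the support of the prior, the conditional density of $\Delta$ given $\mathcal D$ is proportional to

$$\exp\Big(-n_0\|\Delta\|_F^2-\frac12\sum_{k=1}^nt_k\Big)\prod_{k<i}F(t_k,o_k). \tag{B4}$$

Let $\mathcal S$ be the span of $I$ and the matrices $x_kx_k^T$ for $k\ne i$. Write the component of $x_ix_i^T$ orthogonal to $\mathcal S$ as $rB$, where $r\ge0$ and $\|B\|_F=1$. We claim that

$$P(r<d/4)\le Ce^{-cH}. \tag{B5}$$

Given $\Omega$ and the other records, $x_i\sim N(0,\Omega^{-1})$. Thus $\|x_i\|^2\ge d/2$ except with probability $e^{-cd}$, and $\|\Omega^{-1}\|_F\le d/8$.

In an orthonormal basis of $\mathcal S$, each coordinate of $x_ix_i^T-\Omega^{-1}$ is a centred normal quadratic form, with $L^q$ norm at most $Cq$ for $q\ge2$. There are at most $n$ coordinates. By Minkowski's inequality, the Frobenius norm of the projection on $\mathcal S$ has $L^q$ norm at most $Cq\sqrt n$. It therefore exceeds $d/8$ with probability at most $Ce^{-cd/\sqrt n}\le Ce^{-cH}$. The triangle inequality proves (B5).

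On $\{r\ge d/4\}$, put $s=\langle\Delta,B\rangle$ and condition also on $\Delta-sB$. Changing $s$ changes neither the trace nor any $t_k$ with $k\ne i$, while $t_i$ equals a constant plus $rs$. By (B4), $s$ has the law

$$N\big(s_0,\,1/(2n_0)\big),\qquad s_0=-r/(4n_0),$$

restricted to the interval $\mathcal I$ on which $\|\Delta\|_{\rm op}\le1/4$.

We next show that this restriction is negligible. Suppose the left endpoint $s_-$ of $\mathcal I$ exceeds $s_0-1/16$. Then $s_-+1/8\ge\max(s_-,s_0)+1/16$, and the normal tail ratio bounds the conditional probability of $s>s_-+1/8$ by $e^{-n_0/256}\le1/2$. With conditional probability at least $1/2$, the variable $s$ is thus within $1/8$ of an endpoint, which forces $\|\Delta\|_{\rm op}\ge1/8$. The right endpoint is treated in the same way.

By (B2), $\mathcal I$ therefore contains $[s_0-1/16,s_0+1/16]$ except with probability $Ce^{-cH}$. When it does, removing the restriction changes the law of $s$ by at most $Ce^{-cn_0}$ in $L^1$.

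Without the restriction, $t_i$ is normal with variance $r^2/(2n_0)\ge H^3/32$. Its $l$th Fourier coefficient modulo $H$ has modulus at most $e^{-\pi^2l^2H/16}$. Sum over $l\ne0$ and average over the extra conditioning. This gives

$$\beta:=E\big\|\operatorname{law}(t_i\bmod H\mid\mathcal D)-\operatorname{Unif}[0,H)\big\|_1\le Ce^{-cH}. \tag{B6}$$

*(d) Conclusion.* Relative to the product of the law of $\mathcal D$ and $do$, the densities of $\mathbb H_i$ and $\mathbb H_{i-1}$ are $E\{F(t_i,o)\mid\mathcal D\}/Z_0$ and $\bar F(o)$. Put

$$\mathcal E=E\int\big|E\{F(t_i,o)\mid\mathcal D\}-\bar F(o)\big|\,do.$$

Then $|Z_0-1|\le\mathcal E$, so the left side of (B3) is at most $2\mathcal E$.

The $\chi_1^2$ density, wrapped modulo $H$, is at most $Cu^{-1/2}$ on $(0,H)$. The function $\Gamma$ is an average, with weight $\gamma/H$, of reflected translates of $H$ times this density. Jensen's inequality gives, for $M>0$,

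$$\frac1H\int_0^H(\Gamma-M)_+\le\frac1H\int_0^H(CHu^{-1/2}-M)_+\,du\le CH/M.$$

Since $t_i\sim\chi_d^2$, (B1) gives the same bound for $E\{\Gamma(t_i)-M\}_+$.

Split $F$ into $F\min(1,M/\Gamma)$ and the remainder. The first part contributes at most $M\beta$ to $\mathcal E$, and the remainder at most $CH/M$. Optimizing over $M$ and using (B6) gives $\mathcal E\le C\sqrt{H\beta}\le Ce^{-cH}$. This proves (B3). ∎

### B.2. Proof of Theorem 2

*(i)* Take $H=C_4\ell$, where $C_4=C_4(\kappa,b)$ is large. If $c$ is small, the assumption $1\le n\le cm^2/\ell^3$ forces $m$ to be large. It also implies $n\le m^2$ and the hypotheses of Theorem 3.

For $\theta\in\{1,b\}$, define continuous functions $\Lambda_\theta:[0,\infty)\to[0,1]$ and periodic dropout rules $\lambda_\theta$ by

$$\Lambda_\theta(z^2/\theta^2)\,\varphi_\theta(z)=\min\{\varphi(z),\varphi_b(z)\},\qquad\lambda_\theta(t)=\Lambda_\theta\big((-t)\bmod H\big).$$

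Let $\Lambda_\theta^\gamma$ be the function (5) obtained from $\lambda_\theta$ and $\gamma$. As $\gamma$ concentrates near the multiples of $H$, we have $\Lambda_\theta^\gamma(u)\to\Lambda_\theta(u)$ for $0<u<H$. Since $P(\chi_1^2>H)\le2e^{-H/2}$, we can choose one smooth positive $\gamma$ such that

$$\int|\Lambda_\theta^\gamma(z^2)-\Lambda_\theta(z^2)|\,\varphi(z)\,dz\le3e^{-H/2},\qquad\theta=1,b. \tag{B7}$$

Let hypothesis $\theta$ be Model E with $(\gamma,\lambda_\theta)$ and with the last response multiplied by $\theta$. Both hypotheses have the same radial law.

We check the conditions. The squared radius has the $\chi^2_m$ density multiplied by $\gamma/Z_0$. By (B1) with $k=m-1,m,m+2,m+4$, its moments of orders $-1/2$, $1$ and $2$ equal those of $\chi^2_m$ up to factors $1+O(H/\sqrt m)$. After normalization to $E\tau^2=1$, Condition (C.1) holds, and

$$\Sigma=v\operatorname{diag}(\Omega^{-1},\theta^2),$$

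where $v=1+O(H/\sqrt m)$ depends on neither $\theta$ nor $\Omega$. By (B1) and (B7), the completion probability is

$$\int\min(\varphi,\varphi_b)+O(e^{-H/2}+H/\sqrt m).$$

Thus (C.2) holds.

By (B7), after the same multiplication by $\theta$, records from the two corresponding versions of Model G are within $Ce^{-H/2}$ in total variation, for each $\Omega$. Apply Theorem 3 to each hypothesis and glue the couplings. The two samples then differ in at most $Cne^{-cH}$ records on average. They differ in more than $\epsilon n$ records with probability at most

$$\frac{Cne^{-cH}}{\max(1,\epsilon n)}\le Ce^{2\ell-cH}\le0.1,$$

provided $C_4$ is large enough.

Under $\theta=1$, replace nothing. Under $\theta=b$, draw the companion sample from its conditional law in the coupling, and substitute it whenever at most $\epsilon n$ records differ. The two resulting marginal laws are within $0.1$ in total variation. For every estimator, therefore,

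$$P_1(\hat\Sigma_{mm}\ge vb)+P_b(\hat\Sigma_{mm}<vb)\ge0.9.$$

One of the two terms is at least $0.45$. It is an average over the prior, so the same bound holds for some $\Omega$. Since $\Sigma_{mm}=v\theta^2$, part (i) follows.

*(ii)* Use the same construction with an absolute constant $C_4$ and $b=1+c/\ell$. This choice parallels the logarithmic lower bounds for bounded nonignorable selection in [12,18]. For $1<b\le2$,

$$|\log\{\varphi_b(z)/\varphi(z)\}|\le C(b-1)(1+z^2).$$

Hence $\Lambda_\theta\ge\kappa$ on $[0,H]$ when $c=c(\kappa)$ is small. Both rules $\lambda_\theta$ are then at least $\kappa$ everywhere, which also gives (C.2). The rest of the proof is unchanged. ∎
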